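# OPTIMAL UNIFORM RATES OF DENSITY ESTIMATION UNDER LOCALLY TRANSITIVE ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a strictly stationary sequence in $R^d$ whose marginal density has Hölder smoothness $s$. Suppose that the absolute regularity coefficient between blocks of lengths $k$ and $m$ at distance $l$ is at most $A(k+m)^\theta l^{-\nu}$. Suppose also that local averages have variances of no larger order than under independence, as is the case when $\nu\ge2$ and the bivariate densities are uniformly bounded. We study the minimax rate, in probability, for estimating the density uniformly on a cube. For $\theta<\nu$ the rate is $(n^{-1}\log n)^{s/(2s+d)}$, as for independent data, and a recursive estimator attains it almost surely. For $\theta>\nu$ the rate is exactly $n^{-s/\gamma}$, where $\gamma=\min_{j=0,1,\dots}(\theta/\nu)^j(2s+d+2^{-j}d)$. The exponent thus has infinitely many phase transitions. For $\theta=\nu$ the loss is at most a power of $\log n$, and the power needed grows like $\log A$. The lower bounds come from a hierarchical construction of pairwise independent stationary processes.

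*Key words and phrases:* Absolute regularity, density estimation, minimax rate, uniform convergence, iterated median, pairwise independence.

## 1. Introduction

A basic question in nonparametric time series analysis is how much dependence a sample can have before it becomes less informative than an independent one. Let $X_t$, $t\in Z$, be a strictly stationary sequence in $R^d$ with marginal density $f$, and suppose that $X_1,\dots,X_n$ are observed. For independent observations and $f$ of smoothness $s$, the best uniform rate on a cube is

$$(n^{-1}\log n)^{s/(2s+d)}\tag{1.1}$$

(Khas'minskii (1978), Stone (1983)). Tran (1990) investigated when the recursive kernel estimator of Wolverton and Wagner (1969) retains this rate. He used the following condition, called absolute regularity in the locally transitive sense; see also Yoshihara (1984).

DEFINITION 1.1. Let $\beta(k,l,m)$ be the total variation distance between the joint law of $(X_1,\dots,X_k)$ and $(X_{k+l+1},\dots,X_{k+l+m})$ and the product of their laws. Given $\theta\ge0$, $\nu>0$ and $A>0$, the process is ARLT$(\theta,\nu,A)$ if

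$$\beta(k,l,m)\le A(k+m)^\theta l^{-\nu}\qquad\text{for all }k,l,m\ge1.\tag{1.2}$$

For $\theta=0$ this is absolute regularity at a polynomial rate. In general, longer blocks may need longer gaps, and the process need not even be strongly mixing (Example 2.1).

Tran took $s=1$, and his variance bounds rest on $\nu>2$ and uniformly bounded bivariate densities. At the bandwidth which gives (1.1), his condition (3.22) reads

$$\nu>2d+3+(d+2)\theta .\tag{1.3}$$

This leaves open which restriction on $(\theta,\nu)$ is really needed, and what can be achieved without it. We address both questions for arbitrary estimators. Besides (1.2) and smoothness, we impose a variance bound (Assumption 2) which follows from Tran's hypotheses. The answer depends on the ratio $r=\theta/\nu$.

* If $r<1$, the minimax rate is (1.1), whatever the dimension.
* If $r=1$, the minimax rate lies between two expressions of the form $(n^{-1}(\log n)^\kappa)^{s/(2s+d)}$. In both, $\kappa=\nu^{-1}\log_2A+O(1)$ as $A\to\infty$. The constant in (1.2) therefore enters the rate.
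* If $r>1$, the minimax rate is $n^{-s/\gamma}$, with no logarithmic factor, where

$$\gamma=\min_{j=0,1,2,\dots}r^{\,j}\,(2s+d+2^{-j}d).\tag{1.4}$$

These are rates in probability (Theorem 4.1). We also prove a version for individual processes. Under the same assumptions, an estimator attaining (1.1) almost surely for every process with exponents $(\theta,\nu)$ exists if and only if $\theta<\nu$ (Theorem 4.2).

Formula (1.4) has the following meaning. Blocks of length $k$ become nearly independent in pairs at distance $k^r$, but (1.2) says little about three blocks at comparable distances. A median of pairwise independent estimates squares the probability of a large error, at the cost of raising the sample size to the power $r$. The index $j$ counts how often this is done. Our main task is to show that no estimator does better.

For strongly mixing sequences, sufficient conditions for (1.1) are given by Hansen (2008), with mixing exponents that grow with $d$. Ragache and Wintenberger (2006) obtained slower uniform rates under other polynomially decaying dependence coefficients, and asked for the minimax rates in their setting. Deb and Mukherjee (2024) studied when empirical processes of absolutely regular sequences keep their independent rates. Medians of block averages were applied to kernel estimators by Humbert *et al.* (2022), and to mixing sequences by Lerasle and Oliveira (2011) and Lovas and Tukora (2026). Our upper bound for $r<1$ is a short application of that method. The substance of the paper is the range $r\ge1$, where we know of no earlier lower bound beyond (1.1).

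Several tools are borrowed. The iterated median is the remedian of Rousseeuw and Bassett (1990), here computed with gaps. Squaring a probability along scales $k\mapsto k^r$ is familiar from multiscale analysis (von Dreifus and Klein (1989)). The largest probability that pairwise independent events all occur is treated by Benjamini *et al.* (2012) and Peled *et al.* (2011). Lemma 3.1 is an analogue for sliding windows, in a form that can be iterated. It uses the random polynomials of Joffe (1974).

Section 2 gives the estimators. Section 3 constructs the least favourable processes, and Section 4 derives the optimal rates. Section 5 applies the same arguments to the estimation of many probabilities. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$.

## 2. Uniform convergence of medians of kernel estimators

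Put $\alpha=2s+d$, $D=[0,1]^d$ and $\|g\|=\sup_D|g|$. Let $s_0$ be the largest integer smaller than $s>0$.

ASSUMPTION 1. All finite dimensional distributions have densities. The partial derivatives of $f$ of orders $0,\dots,s_0$ are bounded by $L$, and those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $L$.

ASSUMPTION 2. For each Borel set $B$ of volume $|B|$, each measurable $g$ with $|g|\le1_B$, and each $k\ge 1$,

$$\operatorname{var}\sum_{t=1}^kg(X_t)\le Vk|B| .$$

Fix $V\ge L>0$. Let $\mathscr P$ be the class of ARLT$(\theta,\nu,A)$ processes satisfying Assumptions 1 and 2.

*Remark 2.1.* A pairwise independent sequence with $f\le L$ satisfies Assumption 2. So does an ARLT process with $\nu\ge2$, bounded $f$ and uniformly bounded bivariate densities, for a suitable $V$. Indeed, the variance of $g(X_1)$ is at most $L|B|$, and the covariance at lag $l$ is at most $C\min(|B|^2,l^{-2})$ in absolute value. The latter bounds sum to at most $C|B|$.

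Let $K$ be an infinitely differentiable kernel with compact support, integral one, and vanishing moments of orders $1,\dots,s_0$. For a positive integer $u$, put $b=1/u$ and divide $D$ into $M=u^d$ cubes of side $b$, called *cells*. A block of $k$ observations gives the estimator

$$\bar f(x)=\frac1{kb^d}\sum_{t=1}^kK((x-X_t)/b).$$

LEMMA 2.1. *Under Assumptions 1 and 2 there are constants $C$ and $T_0$ such that, for every cell $Q$ and every $T\ge T_0$,*

$$P\Big[\sup_Q|\bar f-f|>Tu^{-s}\Big]\le CT^{-2}u^\alpha/k .$$

PROOF. By Taylor's theorem the bias is at most $Cb^s$. Put $Y=\bar f-E\bar f$. On an interval of length $b$, a smooth function satisfies $\sup|y|\le b^{-1}\int|y|+\int|y'|$. Applying this in each coordinate gives

$$\sup_Q|Y|\le\sum_{e\in\{0,1\}^d}b^{-d}\int_Q|b^{|e|}\partial^eY(x)|\,dx .$$

The function $b^{|e|}\partial^eY$ is a centred kernel average with kernel $\partial^eK$. By Assumption 2, its variance at each point is at most $C/(kb^d)$. Hence $E\sup_Q|Y|^2\le C/(kb^d)$, and Chebyshev's inequality completes the proof. ∎

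Fix a tolerance. Call an estimate *wrong* in a cell if its error exceeds the tolerance somewhere in that cell. Let $\Phi_0$ be an estimate based on $n_0$ consecutive observations. Given $\Phi_j$, compute it on five stretches of length $n_j$ separated by gaps of length $l_j$, and let $\Phi_{j+1}$ be the pointwise median of the five results. Then $\Phi_{j+1}$ needs a stretch of length $n_{j+1}=5n_j+4l_j$.

LEMMA 2.2. *Let $X_t$ be ARLT$(\theta,\nu,A)$. Suppose that in each of $M$ cells $\Phi_0$ is wrong with probability at most $p$. Let $J\ge0$ and $0<\varepsilon\le1$, and for $0\le j<J$ take*

$$\eta_j=\varepsilon^{2^{j+1-J}}/1600,\qquad l_j=\lceil(2n_j)^r(A/\eta_j)^{1/\nu}\rceil .\tag{2.1}$$

*Then $\Phi_J$ is wrong in some cell with probability at most $\varepsilon/40+M(20p)^{2^J}/20$.*

PROOF. Put $q_j=\varepsilon^{2^{j-J}}/40$ and $p_j=(20p)^{2^j}/20$. We construct sets $E_j$ of samples of length $n_j$, not depending on the cell $Q$, such that

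$$P(E_j)\le q_j,\qquad P[\Phi_j\text{ is wrong in }Q,\ E_j^c]\le p_j .$$

The lemma follows from the case $j=J$. Start with $E_0=\emptyset$.

Consider one of the ten pairs of stretches used by $\Phi_{j+1}$. Let $\mu$ be its joint law and $\mu'$ the product of its marginals. Let $H$ be a positive set in the Hahn decomposition of $\mu-2\mu'$. Then $\mu\le2\mu'$ outside $H$. By (1.2) and (2.1),

$$\mu(H)\le2\{\mu(H)-\mu'(H)\}\le2\eta_j .$$

Let $E_{j+1}$ be the event that some pair falls in its set $H$, or that at least two stretches fall in $E_j$. Its probability is at most $20\eta_j+20q_j^2=q_{j+1}$.

If $\Phi_{j+1}$ is wrong in $Q$, so are at least three of the five estimates. Outside $E_{j+1}$, two of these come from stretches which are not in $E_j$ and whose pair is not in $H$. This has probability at most $20p_j^2=p_{j+1}$. ∎

THEOREM 2.1. *There are estimators $\tilde f_n$ for which the following bounds hold for large $n$, uniformly over $\mathscr P$.*

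(i) *If $\theta<\nu$, then $P[\|\tilde f_n-f\|>C(n^{-1}\log n)^{s/\alpha}]\le n^{-c}$.*

(ii) *If $\theta=\nu$ and $\kappa_+=5+\{15+\log_2\max(A,1)\}/\nu$, then*

$$P[\|\tilde f_n-f\|>C(n^{-1}(\log n)^{\kappa_+})^{s/\alpha}]\le(\log n)^{-2}.$$

(iii) *If $\theta>\nu$ and $0<\varepsilon<1$, then $P[\|\tilde f_n-f\|>Cn^{-s/\gamma}]\le\varepsilon$. Here $C$ and $\tilde f_n$ depend on $\varepsilon$.*

PROOF. The tolerance is $Tu^{-s}$ throughout.

(i) Take $N=2\lceil\log n\rceil+1$ blocks of length $k=\lfloor n/(2N)\rfloor$, separated by gaps of length $k$. Put $u=\lfloor k^{1/\alpha}\rfloor$, and let $\tilde f_n$ be the pointwise median of the $N$ block estimators. Choose $T$ so that the bound in Lemma 2.1 is at most $e^{-4}$.

Compare each block with the whole stretch ending with the preceding block. This shows that the law of the $N$ blocks is within $NAn^\theta k^{-\nu}$ of the product law in total variation. Under the product law, the median is wrong in a given cell with probability at most $2^Ne^{-2N}\le n^{-2}$. Since $M\le n$ and $\theta<\nu$, the assertion follows.

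(ii) Use Lemma 2.2 with $\Phi_0=\bar f$, $J=\lceil\log_2\log n\rceil$ and $\varepsilon=(\log n)^{-2}$. We may assume $A\ge1$. Then $n_{j+1}\le17n_j(A/\eta_j)^{1/\nu}$, so

$$n_J\le n_0\{17(1600A)^{1/\nu}\}^J\varepsilon^{-2/\nu}\le Cn_0(\log n)^{\kappa_+}.$$

Thus $n_J\le n$ for some $n_0\asymp n(\log n)^{-\kappa_+}$. Take $u=\lfloor n_0^{1/\alpha}\rfloor$, and take $T$ so large that $20p\le e^{-2}$. Then $M(20p)^{2^J}\le1/n$.

(iii) Let $J$ attain the minimum in (1.4). Use Lemma 2.2 with $\Phi_0=\bar f$ and $n_0=\lceil u^{\alpha+2^{-J}d}\rceil$. Since $n_{j+1}\le Cn_j^r$, we have $n_J\le Cu^\gamma$. Thus $n_J\le n$ for some $u\asymp n^{1/\gamma}$. By Lemma 2.1, $M(20p)^{2^J}\le(CT^{-2})^{2^J}$, which is less than $\varepsilon$ for large $T$. ∎

*Remark 2.2.* These estimators can be computed recursively. Each block average is updated as the observations arrive, and a completed group of estimates is replaced by its median. The data are read once, and $O(\log n)$ functions are stored. If $n$ is not fixed in advance, run the scheme for sample size $2^i$ on the times $2^i\le t<2^{i+1}$, and report the last completed estimate. By the Borel–Cantelli lemma, the rates in (i) and (ii) then hold almost surely. The estimator in (i) depends only on $s$ and $d$. The other two also use $\theta$, $\nu$ and $A$.

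*Example 2.1.* Let $X_t$ be the second differences of fractional Brownian motion with index $H\ne1/2$, and put $a=4-2H>2$. The covariances are $O(l^{-a})$, and the spectral density is of exact order $|x|^{a-1}$ on $[-\pi,\pi]$. Since $a-1$ is not an even integer, $X_t$ is not strongly mixing (Ibragimov and Rozanov (1978), Chapter V).

A trigonometric polynomial with $k$ terms has at least half of its squared $L_2$ norm outside $|x|\le\pi/(2k)$. Hence the covariance matrix of $k$ consecutive terms has smallest eigenvalue at least $ck^{1-a}$. The standardized cross-covariance matrix of two blocks therefore has Hilbert–Schmidt norm at most $C\{(k+m)/l\}^a$; compare Bai and Taqqu (2017). Pinsker's inequality gives (1.2) with $\theta=\nu=a$, and Remark 2.1 gives Assumption 2.

## 3. A class of pairwise independent ARLT processes

We construct a random set of integers which contains long intervals with relatively high probability. The intervals of each scale will be invisible through any two windows of the preceding scale.

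For a random set $U\subset Z$ and a finite set $S$, put $v_U(S)=P[U\cap S=\emptyset]$. This *avoidance function* is multiplicative under unions of independent sets. By inclusion and exclusion, its values on the subsets of a finite set $W$ determine the law of $U\cap W$.

Let $e_I(S)=1$ if $S$ meets $I$, and $e_I(S)=0$ otherwise. To *include $I$ with weight $w$* means to add an independent set which equals $I$ with probability $1-e^{-w}$ and is empty otherwise. This multiplies the avoidance function by $\exp\{-we_I(S)\}$. The next lemma imitates the inclusion of a long interval with a negative weight.

LEMMA 3.1. *Let $I$ be the union of consecutive disjoint intervals $B_1,\dots,B_m$. Let $\mathscr J$ consist of the $B_i$ and the unions of two adjacent ones. Suppose that $0<\lambda\le1$ and*

$$0\le\lambda'\le2^{-12}\min(\lambda^2,\lambda/m).$$

*There is a random union $U$ of the $B_i$ such that*

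$$v_U(S)=\exp\Big\{\lambda'e_I(S)-\lambda\sum_{I'\in\mathscr J}e_{I'}(S)\Big\}\tag{3.1}$$

*whenever $S\cap I$ is covered by two members of $\mathscr J$. The law of $\{i:B_i\subset U\}$ depends only on $m$, $\lambda$ and $\lambda'$.*

PROOF. Let $p$ be the integer power of two with $\lambda/8<p\le\lambda/4$. Let $q$ be the least power of two with $q\ge\max(m,1/(2p))$. Identify $1,\dots,m$ with distinct elements of the field with $q$ elements, and fix a subset $H$ of the field of size $2pq$.

Choose a monic polynomial $F$ of degree six uniformly at random, and call $i$ *active* if $F(i)\in H$. Any six or fewer indices are active independently, each with probability $2p$. Since $F$ takes each value at most six times, the number of active indices never exceeds the even integer

$$N=12pq\le\max(24pm,12).$$

Put $a=e^{\lambda'}-1$, $\zeta=p/(1-p)$, and

$$w_1=a/\zeta,\qquad w_2=(N-1)(a/\zeta+a/\zeta^2).$$

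We have $a\le2\lambda'\le\min\{p^2/32,\ p/(256m)\}$. Hence $w_1+w_2\le2Na/p^2\le1$.

Independently of $F$, generate signs $\sigma_1,\dots,\sigma_N$ as follows. With probability $w_1$ they are all $+1$. With probability $w_2$ they are uniformly distributed subject to having sum zero. Otherwise they are independent and symmetric. The signs are exchangeable, and

$$\mu_1=E\sigma_1=a/\zeta,\qquad\mu_2=E\sigma_1\sigma_2=w_1-w_2/(N-1)=-a/\zeta^2 .$$

Assign these signs, in order, to the active indices. Put $B_0=\emptyset$. An active index $i$ contributes $B_{i-1}$ if its sign is $+1$, and $B_{i-1}\cup B_i$ if its sign is $-1$. Let $U_0$ be the union of the contributions.

Fix $S$ as in the statement. Call $i\in\{1,\dots,m\}$ *blocked* if $S$ meets $B_{i-1}$. Call it *initial* if $S$ meets $B_i$ but not $B_{i-1}$. Let there be $t$ blocked and $h$ initial indices. Then $t+h\le6$ and $h\le2$. Moreover, $h\ge1$ exactly when $S$ meets $I$.

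The set $U_0$ avoids $S$ if and only if every blocked index is inactive and no initial index is active with sign $-1$. For $h=1$ this has probability

$$(1-2p)^t\{1-p(1-\mu_1)\}=(1-2p)^t(1-p)(1+\zeta\mu_1).$$

For $h=2$ it has probability

$$(1-2p)^t\{1-2p(1-\mu_1)+p^2(1-2\mu_1+\mu_2)\}=(1-2p)^t(1-p)^2(1+2\zeta\mu_1+\zeta^2\mu_2).$$

In both cases the last factor equals $1+a$. The case $h=0$ being trivial, we obtain

$$v_{U_0}(S)=e^{\lambda'e_I(S)}(1-2p)^t(1-p)^h .$$

Furthermore,

$$(1-2p)^t(1-p)^h=\prod_{i=1}^m(1-p)^{e_{B_{i-1}\cup B_i}(S)}\Big(\frac{1-2p}{1-p}\Big)^{e_{B_{i-1}}(S)} .$$

This has the form $\exp\{-\sum_{I'\in\mathscr J}w_{I'}e_{I'}(S)\}$, with weights that do not depend on $S$ and satisfy $0\le w_{I'}\le-\log(1-2p)\le\lambda$. Including each $I'$ with weight $\lambda-w_{I'}$ gives (3.1). ∎

We next define nested stationary partitions of $Z$. Take positive integers $k_0,\dots,k_J$, called *scales*, with $k_{j+1}\ge5k_j$. Let $\Gamma_0,\dots,\Gamma_J$ be independent stationary renewal sets, the gaps of $\Gamma_j$ being uniform on $\{2k_j,\dots,4k_j\}$. Write $\Gamma$ for the whole collection.

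Put $\Pi_0=\Gamma_0$. Obtain $\Pi_{j+1}$ by moving each point of $\Gamma_{j+1}$ to the first point of $\Pi_j$ at or after it. Induction on $j$ gives two facts:

* the gaps of $\Pi_j$ lie in $[k_j,5k_j]$;
* whether $y\in\Pi_j$ is determined by $\Gamma_0,\dots,\Gamma_j$ on $[y-2k_j,y]$.

The half-open intervals between successive points of $\Pi_j$ are called *$j$-blocks*. Each $(j+1)$-block is a union of $j$-blocks. Let $\mathscr I_j$ consist of the $j$-blocks and the unions of two adjacent ones. Define

$$\lambda_0=\log(16/15),\qquad\lambda_{j+1}=2^{-17}\min(\lambda_j^2,\ \lambda_jk_j/k_{j+1}).\tag{3.2}$$

Given $\Gamma$, let $U^{(J)}$ be the union of the following independent pieces.

(a) For each pair of adjacent $0$-blocks, take the first block with probability $1/5$, the second with probability $1/5$, and neither with probability $3/5$.

(b) For each $0\le j<J$ and each $I\in\mathscr I_{j+1}$, take the set of Lemma 3.1 formed from the $j$-blocks in $I$, with $\lambda=\lambda_j/3$ and $\lambda'=\lambda_{j+1}$. The lemma applies because $m\le10k_{j+1}/k_j$. Also include, with weight $2\lambda_j/3$, each member of $\mathscr I_j$ that meets two $(j+1)$-blocks.

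(c) Include each member of $\mathscr I_J$ with weight $\lambda_J$.

Let $U^{(j)}$ denote the same construction with $J$ replaced by $j$, and put $\pi_0=121/256$.

LEMMA 3.2. *The following statements hold conditionally on $\Gamma$.*

(i) *The $0$-blocks belong to $U^{(0)}$ independently, each with probability $\pi_0$.*

(ii) *If $W$ is the union of two intervals of length at most $k_j$, where $j\le J$, then $U^{(J)}\cap W$ and $U^{(j)}\cap W$ have the same law.*

(iii) *If $n\le k_J$, then $U^{(J)}$ contains $\{1,\dots,n\}$ with probability at least $\lambda_J/2$.*

PROOF. Let $N_j(S)$ be the number of members of $\mathscr I_j$ that meet $S$.

(i) The piece (a) for the blocks $B$ and $B'$ has avoidance function

$$(16/15)^{e_{B\cup B'}(S)}(3/4)^{e_B(S)+e_{B'}(S)} .$$

If $S$ meets exactly $h$ of the $0$-blocks, the product over all pairs is $e^{\lambda_0N_0(S)}(135/256)^h$. The pieces (c) cancel the first factor.

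(ii) Let $S\subset W$ and $j\le i<J$. Each of the two intervals meets at most two $i$-blocks, so (3.1) applies at level $i$. A member of $\mathscr I_i$ lies in exactly three members of $\mathscr I_{i+1}$ if it is contained in one $(i+1)$-block, and in exactly one otherwise. The pieces (b) of level $i$ therefore contribute the factor

$$\exp\{\lambda_{i+1}N_{i+1}(S)-\lambda_iN_i(S)\}.$$

The pieces (c) contribute $\exp\{-\lambda_JN_J(S)\}$. The product of these factors is $\exp\{-\lambda_jN_j(S)\}$, which is the contribution of (c) to $U^{(j)}$. All other pieces are common to the two constructions.

(iii) The interval lies in a member of $\mathscr I_J$, and $1-e^{-\lambda_J}\ge\lambda_J/2$. ∎

We now generate observations. Fix $M\ge1$ and a probability law $\mu$. A *block rule* is a family of laws $G(\cdot\mid h,z)$ for $h$ observations, indexed by $h\le5k_0$ and $z\in\{0,1\}^M$, such that

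$$\sum_z\pi_0^{|z|}(1-\pi_0)^{M-|z|}G(\cdot\mid h,z)=\mu^{\otimes h}.\tag{3.3}$$

Here $|z|$ is the number of ones in $z$. Let $U_1,\dots,U_M$ be conditionally independent copies of $U^{(J)}$ given $\Gamma$. Given $\Gamma$ and these sets, generate the vectors $(X_t)_{t\in B}$ independently over the $0$-blocks $B$. On $B$ use the law $G(\cdot\mid h,z)$, where $h$ is the length of $B$ and $z_i=1\{B\subset U_i\}$.

LEMMA 3.3. *The process $X_t$ is strictly stationary and pairwise independent, with marginal law $\mu$. Let $j$ be the least index with $k_j\ge\max(k,m)$, or $j=J$ if there is none. Then $\beta(k,l,m)=0$ if $j=0$, and in all cases*

$$\beta(k,l,m)\le C_\nu(k_j/l)^\nu ,\tag{3.4}$$

*where $C_\nu\ge1$ depends only on $\nu$. In particular, $X_t$ is ARLT$(\theta,\nu,A)$ if*

$$k_{i+1}\le Rk_i^{\,r}\quad(0\le i<J),\qquad\text{where }R=(A/C_\nu)^{1/\nu}.\tag{3.5}$$

PROOF. The construction commutes with shifts, so $X_t$ is stationary.

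Let $W$ be the union of two windows of lengths $k$ and $m$. Each $U_i$ is a union of $0$-blocks. Given $\Gamma$, the law of $(X_t)_{t\in W}$ is therefore determined by the laws of the sets $U_i\cap W$. By Lemma 3.2(ii), we may assume that $J=j$. If $j=0$, Lemma 3.2(i) and (3.3) show that the observations in $W$ are independent with law $\mu$. This proves pairwise independence and the assertion for $j=0$.

We need a mixing bound for $\Gamma_i$. The distance from $t$ to the first point of $\Gamma_i$ at or after $t$ is a Markov chain on $\{0,\dots,4k_i-1\}$. A sum of six gaps takes each integer value in $[15k_i,20k_i]$ with probability at least $c/k_i$. Hence, from any state, the chain reaches each of $0,\dots,k_i-1$ in $19k_i$ steps with probability at least $c/k_i$. By Doeblin's argument, the absolute regularity coefficient of $\Gamma_i$ at distance $l$ is at most $Ce^{-cl/k_i}$, with absolute constants.

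Now suppose that the windows are at distance $l\ge48k_j$. Every piece is attached to an interval of length at most $10k_j$, so none can meet both windows. The two vectors of observations are thus independent given $\Gamma$. The conditional law of each depends only on $\Gamma_0,\dots,\Gamma_j$ within distance $12k_j$ of its window. These two neighbourhoods are at least $l/2$ apart. Total variation does not increase under Markov kernels and is subadditive over independent components. Therefore

$$\beta(k,l,m)\le\sum_{i\le j}Ce^{-cl/(2k_i)}\le C_\nu(k_j/l)^\nu,$$

where we used $k_i\le5^{i-j}k_j$. For $l<48k_j$, (3.4) holds as soon as $C_\nu\ge48^\nu$.

Finally, if $j\ge1$ then $k_{j-1}<k+m$. Thus (3.5) gives $k_j\le R(k+m)^r$, and (3.4) implies (1.2). ∎

The bound (3.4) does not involve $M$, because all the sets $U_i$ share the same partitions.

## 4. Optimal rates of uniform convergence

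Let $g_\pm=1\pm\delta\phi$ be densities with respect to a probability measure, where $|\phi|\le1$ and $0<\delta\le1$. Then $\int(\sqrt{g_+}-\sqrt{g_-})^2\le2\delta^2$. For $N\le1/(8\delta^2)$, the $N$-fold products are therefore within $1/2$ in total variation. Since $\pi_0<1/2$, there are densities $G_0$, $G_+$ and $G_-$ with

$$g_\pm^{\otimes N}=\pi_0G_0+(1-\pi_0)G_\pm .\tag{4.1}$$

One may take for $G_0$ the normalized minimum of the two products. Observations drawn from $G_0$ carry no information about the sign.

Fix an infinitely differentiable $\phi$ supported in the interior of $D$, with $\int\phi=0$ and $\max\phi=\max|\phi|=1$. For a cell $Q$ with lowest corner $x_Q$, put $\phi_Q(x)=\phi(u(x-x_Q))$. With $R$ as in (3.5), let $\kappa_-=\log_2\lfloor R\rfloor$ if $R\ge5$, and $\kappa_-=1$ otherwise. Define

$$\Psi_n=\begin{cases}(n^{-1}\log n)^{s/\alpha},&\theta<\nu,\\ (n^{-1}(\log n)^{\kappa_-})^{s/\alpha},&\theta=\nu,\\ n^{-s/\gamma},&\theta>\nu .\end{cases}$$

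LEMMA 4.1. *Fix $c_*>0$ and $\varepsilon>0$. For every large $n$ one can choose $u$, with $\delta=c_*u^{-s}\asymp\Psi_n$, and scales satisfying (3.5), with $k_0\asymp u^\alpha$, so that the following holds.*

*For each $\omega\in\{-1,1\}^M$, where $M=u^d$, there is a process as in Lemma 3.3 which has joint densities and marginal density $1+\delta\sum_Q\omega_Q\phi_Q$ on $D$. If $\omega$ is uniformly distributed, every guess $\hat\omega$ based on $X_1,\dots,X_n$, randomized or not, satisfies $P[\hat\omega=\omega]\le\varepsilon$.*

PROOF. Index the sets $U_Q$ by the cells, and put $k_0=\lfloor M/(240\delta^2)\rfloor$.

The block rule is as follows. Assign each time in the block to a cell, independently and uniformly. Suppose that $N$ times are assigned to $Q$, and let $g_\pm=1\pm\delta\phi_Q$ relative to the uniform law on $Q$.

* If $N\le1/(8\delta^2)$, draw the corresponding observations from $G_0$ when $z_Q=1$, and from $G_{\omega_Q}$ when $z_Q=0$.
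* If $N>1/(8\delta^2)$, draw them from $g_{\omega_Q}^{\otimes N}$.

Do this independently for different cells. By (4.1), condition (3.3) holds with the stated marginal density.

Each count $N$ is binomial with mean at most $1/(48\delta^2)$. By Chernoff's bound, it exceeds $1/(8\delta^2)$ with probability at most $2^{-1/(8\delta^2)}$.

Condition on $\Gamma$, the sets $U_Q$ and the assignments. These are independent of $\omega$. Suppose that no count exceeds $1/(8\delta^2)$ in a block meeting $\{1,\dots,n\}$. Let $H$ be the number of cells with $\{1,\dots,n\}\subset U_Q$. The conditional law of the sample does not depend on the signs of these cells. Hence $\hat\omega=\omega$ with conditional probability at most $2^{-H}$. If $P[\{1,\dots,n\}\subset U_Q\mid\Gamma]\ge w$, it follows that

$$P[\hat\omega=\omega]\le(1-w/2)^M+nM2^{-1/(8\delta^2)}.\tag{4.2}$$

In each case below $u$ grows polynomially in $n$, so the last term tends to zero. It remains to make $Mw$ large.

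*Case 1: $\theta<\nu$, or $\theta=\nu$ and $R<5$.* Take $J=0$. By Lemma 3.2(i), we may use $w=\pi_0^{\,n/k_0+2}$. If $u=\lceil C(n/\log n)^{1/\alpha}\rceil$ with $C$ large, then $Mw\to\infty$.

*Case 2: $\theta=\nu$ and $R\ge5$.* Take $k_j=\lfloor R\rfloor^jk_0$. By (3.2), $\lambda_{j+1}\ge2^{-17}R^{-1}\lambda_j^2$. Hence $\lambda_j\ge\exp(-C_12^j)$, where $C_1$ depends only on $R$. Let $J$ be the largest integer with $C_12^J\le\frac12\log M$. Then

$$M\lambda_J\ge M^{1/2},\qquad k_J\ge cu^\alpha(\log u)^{\kappa_-}.$$

For $u=\lceil C(n/(\log n)^{\kappa_-})^{1/\alpha}\rceil$ with $C$ large, we have $k_J\ge n$. Lemma 3.2(iii) then allows $w=\lambda_J/2$.

*Case 3: $\theta>\nu$.* Since $\gamma>\alpha$, there is a unique $J\ge1$ with $\alpha<\gamma r^{1-J}\le r\alpha$. Fix $\tau>0$, and put

$$x_0=\alpha,\qquad x_j=(\gamma-\tau/\log u)\,r^{j-J}\quad(1\le j\le J).$$

For large $u$ we have $x_{j+1}\le rx_j$, and the differences $x_{j+1}-x_j$ are bounded away from zero. Let $k_j=\lceil c_ju^{x_j}\rceil$ for $j\ge1$. Choose $c_1,\dots,c_J$ successively, independently of $\tau$, so small that (3.5) holds for large $u$. The condition $k_{j+1}\ge5k_j$ also holds for large $u$.

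By (3.2), $\lambda_j\ge cu^{-a_j}$ with $c$ independent of $\tau$, where

$$a_0=0,\qquad a_{j+1}=\max(2a_j,\ a_j+x_{j+1}-x_j).$$

As long as the second term gives the maximum, $a_j=x_j-\alpha$. Suppose that the first term is strictly larger for the first time at some $j\ge1$. Then $x_j>a_j>(r-1)x_j$, which forces $r<2$. Consequently $a_{j+1}=2a_j>(r-1)x_{j+1}$, and by induction the first term stays larger. In all cases, therefore,

$$a_J=2^i(x_{J-i}-\alpha)\qquad\text{for some }0\le i<J .$$

The definition (1.4) gives $2^i(\gamma r^{-i}-\alpha)\le d$ for every $i$. Hence $a_J\le d-r^{-J}\tau/\log u$, and

$$M\lambda_J\ge c\exp(r^{-J}\tau),\qquad k_J\ge c_Je^{-\tau}u^\gamma .$$

First choose $\tau$ so large that $\exp(-M\lambda_J/4)\le\varepsilon/2$. Then take $u=\lceil Cn^{1/\gamma}\rceil$ with $C$ so large that $k_J\ge n$. Lemma 3.2(iii) and (4.2) complete the proof. ∎

For $0<\varepsilon<1$, define the minimax error at level $\varepsilon$ by

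$$\rho_n(\varepsilon)=\inf\Big\{\rho:\ \sup_{\mathscr P}P[\|\hat f_n-f\|>\rho]\le\varepsilon\text{ for some estimator }\hat f_n\Big\}.$$

THEOREM 4.1. *Fix $0<\varepsilon<1$.*

(i) *If $\theta<\nu$, then $\rho_n(\varepsilon)\asymp(n^{-1}\log n)^{s/(2s+d)}$.*

(ii) *If $\theta=\nu$, then for large $n$*

$$c\,(n^{-1}(\log n)^{\kappa_-})^{s/(2s+d)}\le\rho_n(\varepsilon)\le C(n^{-1}(\log n)^{\kappa_+})^{s/(2s+d)} .$$

*For $A\ge1$, both $\kappa_-$ and $\kappa_+$ differ from $\nu^{-1}\log_2A$ by at most a constant depending only on $\nu$.*

(iii) *If $\theta>\nu$, then $\rho_n(\varepsilon)\asymp n^{-s/\gamma}$, with $\gamma$ given by (1.4).*

*The same conclusions hold for every subclass of $\mathscr P$ that contains all its pairwise independent members.*

PROOF. The upper bounds are Theorem 2.1, and the statement about $\kappa_\pm$ follows from their definitions.

For the lower bounds, choose a smooth density $f_0$ which satisfies the Hölder bounds with $L/2$ and equals a constant $c_0\in(0,1)$ on $D$. It is obtained by dilating a smooth compactly supported density that is constant and positive near the origin.

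Take a process from Lemma 4.1. Independently at each time, keep its value with probability $c_0$. Otherwise replace it by an independent draw from $f_0$ conditioned on $D^c$. This preserves stationarity, pairwise independence and the existence of joint densities, and it does not increase $\beta$. The new marginal density is

$$f_\omega=f_0+c_0\delta\sum_Q\omega_Q\phi_Q .$$

For small $c_*$ it satisfies Assumption 1. By Remark 2.1, the process belongs to $\mathscr P$.

If $\|\hat f_n-f_\omega\|<c_0\delta$, then $\omega_Q$ is the sign of $\hat f_n-c_0$ at a point where $\phi_Q=1$. Apply Lemma 4.1 with $(1-\varepsilon)/2$ in place of $\varepsilon$. For every estimator there is then an $\omega$ under which the error is at least $c_0\delta$ with probability greater than $\varepsilon$. Thus $\rho_n(\varepsilon)\ge c_0\delta\asymp\Psi_n$. ∎

*Remark 4.1.* Put $r_j=1+d/(2^{j+1}\alpha+d)$ for $j\ge0$, and $r_{-1}=\infty$. The minimum in (1.4) is attained at $j$ when $r_j\le r\le r_{j-1}$. The transition points $r_j$ decrease to one, and $\gamma\to2s+d$ as $r\downarrow1$. For Lipschitz densities on the line the rates are as follows.

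| $r=\theta/\nu$ | minimax rate |
|---|---|
| $r\ge8/7$ | $n^{-1/4}$ |
| $14/13\le r\le8/7$ | $n^{-2/(7r)}$ |
| $26/25\le r\le14/13$ | $n^{-4/(13r^2)}$ |
| $\vdots$ | $\vdots$ |
| $r<1$ | $(n^{-1}\log n)^{1/3}$ |

At $r=1$ we have not determined the exact power of $\log n$ for a given $A$.

The least favourable processes above depend on $n$. They can be combined into a single process.

THEOREM 4.2. *Let $\theta\ge\nu$. If $\theta=\nu$, let $\psi_n=(n^{-1}(\log n)^\kappa)^{s/(2s+d)}$ for an arbitrary fixed $\kappa$. If $\theta>\nu$, let $\psi_n$ be any positive sequence with $\psi_n=o(n^{-s/\gamma})$.*

*For every sequence of estimators $\hat f_n$ there is a pairwise independent process, satisfying Assumptions 1 and 2 and ARLT$(\theta,\nu,A)$ for some $A$, such that*

$$\limsup_{n\to\infty}\|\hat f_n-f\|/\psi_n=\infty\qquad a.s.$$

*Consequently, an estimator attaining (1.1) almost surely for all ARLT processes with exponents $(\theta,\nu)$ that satisfy Assumptions 1 and 2 exists if and only if $\theta<\nu$.*

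PROOF. Choose $A_0$ so that $\psi_n=o(\Psi_n)$ when $A=A_0$. Let $D_1,D_2,\dots$ be disjoint cubes in $D$. For each $i$, apply Lemma 4.1 with $A=A_0$, $\varepsilon=2^{-i}$, a constant $c_*=c_*^{(i)}$ and a sample size $n_i$. Map the resulting process affinely onto $D_i$.

Choose $c_*^{(i)}$ so small that the rescaled perturbation $c_0\delta_i\sum_Q\omega_Q\phi_Q$ satisfies the Hölder bounds with $2^{-i-1}L$, whatever the value of $u$. Then choose $n_i>n_{i-1}$ so large that $c_0\delta_i\ge i\psi_{n_i}$, and that the smallest scale of process $i$ is at least twice the largest scale of process $i-1$.

Take these processes to be independent. Independently at each time, use the value of process $i$ with probability $c_0|D_i|$. With the remaining probability, draw from $f_0$ conditioned on the complement of $\bigcup D_i$. The resulting process is stationary and pairwise independent, and it satisfies Assumptions 1 and 2.

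Its coefficient $\beta(k,l,m)$ is at most the sum of those of the components. Let $i^*$ be the last index whose smallest scale is less than $\max(k,m)$. By Lemma 3.3 the terms with $i>i^*$ vanish, and all terms vanish if there is no such index. The term $i^*$ is at most $A_0(k+m)^\theta l^{-\nu}$. By (3.4), a term with $i<i^*$ is at most

$$C_\nu2^{-\nu(i^*-i)}(k+m)^\nu l^{-\nu}.$$

Since $\theta\ge\nu$, (1.2) holds for some $A$.

Now let all the signs be independent and symmetric. On the event $\|\hat f_{n_i}-f\|<c_0\delta_i$, the signs of process $i$ can be read off from $\hat f_{n_i}$. The other components and the selection variables act as independent randomization. By Lemma 4.1, this event has probability at most $2^{-i}$. The Borel–Cantelli lemma and Fubini's theorem give a fixed choice of signs for which, almost surely, $\|\hat f_{n_i}-f\|\ge i\psi_{n_i}$ for all large $i$.

The last assertion follows from this, the inequality $\gamma>2s+d$, and Remark 2.2. ∎

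## 5. Simultaneous estimation of many probabilities

The effect of the ratio $\theta/\nu$ is not peculiar to smoothing. Let $X_t$ take values in $\{0,1\}^M$, and fix an accuracy $\rho$. Let $n(M)$ be the least sample size at which some estimator finds all $M$ coordinate means to within $\rho$, with probability at least $2/3$, for every ARLT$(\theta,\nu,A)$ process. For independent observations, a sample of size $O(\log M)$ suffices. Assumptions 1 and 2 are not used in this section.

THEOREM 5.1. *Let $\theta>\nu$. There is $\rho_0>0$, depending on $\theta$, $\nu$ and $A$, such that for each fixed $0<\rho<\rho_0$,*

$$\log n(M)\asymp(\log M)^{\min\{1,\ \log_2(\theta/\nu)\}}\qquad(M\to\infty).$$

PROOF. By (1.2), a relative frequency based on $n_0$ observations has variance at most $Cn_0^{-\min(\nu,1)/2}$. Chebyshev's inequality and the union bound give $n(M)\le M^C$ for large $M$.

Next regard the coordinates as cells, and fix $n_0$ so large that $20p\le e^{-1}$. Lemma 2.2 with $\varepsilon=1$ and $J=\lceil\log_2\log M\rceil$ gives an error probability of at most $3/40$. Since $n_{j+1}\le Cn_j^r$, we obtain $\log n(M)\le Cr^J\le C(\log M)^{\log_2r}$.

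For the lower bound, fix $k_0\ge2$ with $Rk_0^{r-1}\ge10$, and put $k_{j+1}=\lfloor Rk_j^r\rfloor$. Then $k_{j+1}\ge5k_j$ and $\log k_j\asymp r^j$. Let $\delta=(40k_0)^{-1/2}$ and $\rho_0=\delta/2$, and let $g_\pm$ be the Bernoulli laws with means $(1\pm\delta)/2$.

The decomposition (4.1) applies on every $0$-block. Draw the $M$ coordinates on a block independently, using $G_0$ for coordinate $i$ if $z_i=1$ and $G_{\omega_i}$ otherwise. This is a block rule, and by Lemma 3.3 the process is ARLT$(\theta,\nu,A)$. An estimate of accuracy $\rho<\rho_0$ determines $\omega$. For $n\le k_J$, the argument leading to (4.2) shows that $\omega$ is recovered with probability at most $\exp(-M\lambda_J/4)$.

Put $y_j=\log(2^{17}/\lambda_j)$. By (3.2), $y_{j+1}\le\max(2y_j,\ y_j+Cr^j)$. By induction, $y_j\le C_2\max(2,r)^j$. Let $J$ be the largest integer with $C_2\max(2,r)^J\le\frac12\log M$. Then $M\lambda_J\to\infty$, so $n(M)>k_J$ for large $M$. Finally,

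$$\log k_J\ge cr^J\ge c(\log M)^{\min(1,\log_2r)}.\qquad∎$$

Thus there is a second threshold at $\theta=2\nu$. Below it, $n(M)$ grows more slowly than every power of $M$. From it onward, a power of $M$ is necessary.

## REFERENCES

Bai, S. and Taqqu, M. S. (2017). On the validity of resampling methods under long memory, *Ann. Statist.*, **45**, 2365–2399.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data, *Econometric Theory*, **24**, 726–748.

Humbert, P., Le Bars, B. and Minvielle, L. (2022). Robust kernel density estimation with median-of-means principle, *Proc. 39th International Conference on Machine Learning*, PMLR **162**.

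Ibragimov, I. A. and Rozanov, Yu. A. (1978). *Gaussian Random Processes*, Springer, New York.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables, *Ann. Probab.*, **2**, 161–162.

Khas'minskii, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric, *Theory Probab. Appl.*, **23**, 794–798.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators, arXiv:1112.3914.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means, arXiv:2610.15974.

Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1, *Random Structures Algorithms*, **38**, 502–525.

Ragache, N. and Wintenberger, O. (2006). Convergence rates for density estimators of weakly dependent time series, arXiv:math/0603254.

Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets, *J. Amer. Statist. Assoc.*, **85**, 97–104.

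Stone, C. J. (1983). Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, *Recent Advances in Statistics*, 393–406, Academic Press, New York.

Tran, L. T. (1990). Recursive kernel density estimators under a weak dependence condition, *Ann. Inst. Statist. Math.*, **42**, 305–329.

von Dreifus, H. and Klein, A. (1989). A new proof of localization in the Anderson tight binding model, *Comm. Math. Phys.*, **124**, 285–299.

Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory*, **15**, 258–265.

Yoshihara, K. (1984). Density estimation for samples satisfying a certain absolute regularity condition, *J. Statist. Plann. Inference*, **9**, 19–32.
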